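\documentclass{scrartcl}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\bbbe}{\mathbb{E}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\pR}{\mathcal{R}}
\newcommand{\pC}{\mathcal{C}}
\newcommand{\pM}{\mathcal{M}}
\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\far}{far}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\Box$\par\medskip}

\allowdisplaybreaks

\begin{document}

\title{Universality of $\mathcal{H}^2$-matrices under Galerkin coarsening}
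\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
$\Htwo$-matrices compress discretized non-local operators by means of
nested low-rank bases.
They are insensitive to the shape of the basis functions: if neighbouring
basis functions are combined with arbitrary weights, the resulting coarse
Galerkin matrix can again be stored in almost linear complexity.

We prove that this property characterizes the format.
Fix the numbering of a real $n\times n$ matrix $G$, and assume that all
matrices obtained by combining consecutive rows and consecutive columns with
normalized weights can be encoded, by any method whatsoever, with $b$ bits
per row and column and spectral error $\epsilon$.
Then $G$ is within Frobenius distance $100n\epsilon$ of an $\Htwo$-matrix
with rank $\Oh(b)$ and $\Oh(nb^2)$ coefficients.
If storage is counted in bits, no format improves this storage bound by more
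than logarithmic factors, and a loss of accuracy polynomial in $n$ is
unavoidable.
The approximation is found in polynomial time by a purely algebraic
admissibility condition.
For a fixed numbering, and with larger rank and sparsity, our techniques
also yield approximations within a logarithmic factor of the best Frobenius
error over all cluster trees and block structures, and exact
$\Htwo$-representations of products of $\Htwo$-matrices with unrelated trees.
\end{abstract}

\section{Introduction}

Integral operators and solution operators of elliptic partial differential
equations couple every part of a domain with every other part.
Their discretizations are dense matrices that can only be handled at scale
if they are compressed.

Many techniques have been developed for this purpose, among them the
\emph{fast multipole method} \cite{GRRO87}, \emph{panel clustering}
\cite{HANO89}, \emph{wavelet compression} \cite{BCR91}, and
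\emph{hierarchical matrices} \cite{HA99}.
\emph{$\Htwo$-matrices} \cite{HAKHSA00,BOHA02,BO10} describe the fast
multipole method in algebraic terms and, under standard assumptions, need
$\Oh(nk)$ coefficients for dimension $n$ and local rank $k$.

The theory of these techniques provides sufficient conditions: given a
geometry, a cluster tree and an admissibility condition, certain operators
can be approximated.
This framework also underlies the arithmetic operations.
B\"orm's multiplication algorithms \cite{BO23,BO24} require the two factors
to share a cluster tree, and the block structure of the product is
controlled in \cite{BO24} by distances and diameters.
The analysis in \cite{BO24} also shows that the natural building blocks of a
product are \emph{semi-uniform} matrices, whose terms are expressed in a
cluster basis on one side only.

This raises two questions.
How much of the $\Htwo$-structure belongs to the matrix, rather than to the
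trees chosen for it?
And could an entirely different format compress many more operators?

Without a restriction, the second question is answered by the Fourier
matrix.
The fast Fourier transform, however, is tied to one particular
discretization, while a multipole method accepts arbitrary locally supported
basis functions, since these enter the farfield only through a few moments.
We therefore consider all compression methods that share this robustness.

In this article we show that, up to polynomial factors in the parameters,
none of them is more powerful than $\Htwo$-matrices.
We fix the numbering of a matrix $G\in\bbbr^{n\times n}$, e.g., along a
space-filling curve, and combine consecutive basis functions with arbitrary
normalized weights.
Let $b$ be the number of bits per row and column needed to encode the
resulting Galerkin matrices with spectral error $\epsilon$.
No linearity, hierarchy, low-rank structure or efficiency is required of the
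encoding.
Theorem~\ref{th:universal} provides an $\Htwo$-matrix $\widetilde G$ with
\begin{equation*}
  \text{rank } \Oh(b),\qquad \Oh(nb^2) \text{ coefficients},\qquad
  \|G-\widetilde G\|_F\leq 100n\epsilon.
\end{equation*}
In particular, the mere existence of short encodings implies a fast
approximate matrix-vector multiplication.
Together with a converse, this shows that for matrices of bounded norm and
accuracies polynomially small in $n$, polylogarithmic $b$ is
\emph{equivalent} to $\Htwo$-approximability with polylogarithmic rank and
sparsity.
For encodings by bits, the term $nb^2$ is optimal up to logarithmic factors,
and the exponent of $n$ in the error cannot be lowered below $3/4$.

Our techniques have two further consequences, again for a fixed numbering.
In polynomial time we can compute an $\Htwo$-matrix of sparsity $\Oh(c)$ and
rank $\Oh(c^2k)$ whose Frobenius error is within a factor $\Oh(\log n)$ of
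the best one possible with sparsity $c$ and rank $k$ on \emph{any} trees.
The quasi-optimality results of \cite{AM25,YE26} keep the rank, but compare
only with a prescribed hierarchy, and the algebraic clustering methods of
\cite{GKL08,YLRB17} come without a guarantee of this kind.
We also show that sums and products of $\Htwo$-matrices with unrelated trees
are exactly $\Htwo$-matrices, with ranks linear in $k$ and polynomial in $c$.

The closest earlier results belong to the theory of \emph{twin-width}
\cite{TW1}.
Bonnet et al.\ \cite{TW4,TW5} prove that a class of ordered matrices over a
finite field, closed under taking submatrices, has bounded twin-width if and
only if it has $2^{\Oh(n)}$ members of dimension $n$, and if and only if it
excludes some matrix as a \emph{linear minor}.
They also show that products preserve bounded twin-width.
Our coarse matrices are normalized linear minors, and we borrow from these
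papers the idea of deleting a few parts of a partition to simplify a block
row, as well as the strategy of merging neighbouring parts.
Their theorems concern exact representations over finite alphabets and rely
on the Marcus--Tardos theorem \cite{MT04}, with bounds that are at least
exponential in the parameters.
In numerical analysis, ranks typically grow like powers of $\log n$, so we
need polynomial bounds that are stable under perturbations.
We obtain them from volume estimates.

Section~2 fixes the notation for $\Htwo$-matrices.
Section~3 introduces coarsenings and shows that those of $\Htwo$-matrices
have short encodings.
Section~4 develops the algebraic admissibility condition, and Section~5 uses
it to prove the main theorem.
Section~6 treats best approximations and products, and Section~7 contains
the lower bounds.

\section{\texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}

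Let $n\geq 2$ and $\Idx:=\{1,\ldots,n\}$.
By a \emph{partition} we always mean a partition of $\Idx$ into non-empty
intervals of consecutive indices.
The Frobenius distance of a matrix $A$ from the matrices of rank at most $k$
is denoted by $\delta_k(A)$.
Constants in $\Oh(\cdot)$ are absolute.
Operation counts assume exact arithmetic and charge a singular value
decomposition its usual cubic cost.

\begin{definition}[Cluster tree]
A \emph{cluster tree} of depth $L$ is a sequence of partitions
$\mathcal{P}_0=\{\Idx\},\mathcal{P}_1,\ldots,\mathcal{P}_L$ such that for
$\ell<L$ every interval of $\mathcal{P}_\ell$ is the union of one or two
intervals of $\mathcal{P}_{\ell+1}$, its \emph{children}.
We regard each interval of $\mathcal{P}_\ell$ as the label $\hat t$ of a
node $t$ on level $\ell$, called a \emph{cluster}.
The clusters on level $L$ are the \emph{leaves}.
\end{definition}

\begin{definition}[Block structure]
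Let a row and a column cluster tree of the same depth $L$ be given.
A \emph{block} is a pair $(t,s)$ of a row and a column cluster on the same
level, and its children are the pairs of children of $t$ and $s$.
A \emph{block structure} declares every block either \emph{admissible} or
\emph{inadmissible} so that children of admissible blocks are admissible.
It has \emph{sparsity} $c\in\bbbn$ if no cluster appears in more than $c$
inadmissible blocks.
\end{definition}

The \emph{admissible leaves} are the admissible blocks without an admissible
parent, and the \emph{inadmissible leaves} are the inadmissible blocks on
level $L$.
Together they tile $\Idx\times\Idx$.
The \emph{farfield} of a row cluster is
\begin{equation*}
  \far(t):=\bigcup\{\hat s\ :\ (t,s)\text{ admissible}\},
\end{equation*}
and the farfield of a column cluster is defined correspondingly.

\begin{definition}[$\Htwo$-matrix]
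Let a block structure be given whose leaf clusters contain at most $k$
indices.
A matrix $G\in\bbbr^{\Idx\times\Idx}$ is an \emph{$\Htwo$-matrix of rank $k$}
if there are matrices $V_t\in\bbbr^{\hat t\times k}$ and
$W_s\in\bbbr^{\hat s\times k}$ for all row and column clusters such that
\begin{itemize}
  \item for every child $t'$ of $t$ we have
    $V_t|_{\hat t'\times k}=V_{t'}E_{t'}$ with a transfer matrix
    $E_{t'}\in\bbbr^{k\times k}$, and likewise for the matrices $W_s$, and
  \item for every admissible leaf we have
    $G|_{\hat t\times\hat s}=V_tS_{ts}W_s^*$ with a coupling matrix
    $S_{ts}\in\bbbr^{k\times k}$.
\end{itemize}
We denote by $\Htwo(c,k)$ the set of all matrices that have this form for
\emph{some} cluster trees and \emph{some} block structure of sparsity $c$.
\end{definition}

The \emph{coefficients} of an $\Htwo$-matrix are the entries of the leaf
bases, the transfer and coupling matrices, and the inadmissible leaves.
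A matrix-vector multiplication takes a bounded number of operations per
coefficient \cite{BO10}.
Since the bases are nested, all row clusters $t$ and column clusters $s$
satisfy
\begin{equation}\label{eq:farrank}
  \rank G|_{\hat t\times\far(t)}\leq k,\qquad
  \rank G|_{\far(s)\times\hat s}\leq k.
\end{equation}

\begin{remark}[General trees]
The definitions in \cite{BO10,BO24} allow more than two children and leaves
on different levels.
Such a matrix belongs to $\Htwo(c,k)$ if its leaf clusters have at most $k$
indices, no cluster appears in more than $c$ nodes of the block tree, and
rows and columns are numbered in the order of the leaves.
To see this, we repeat leaves until all have the same level, and insert
intermediate levels that inherit admissibility and restricted bases from the
level above.
\end{remark}

An approximate converse of (\ref{eq:farrank}) is provided by the standard
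compression algorithm of \cite{BOHA02}.
We include the short argument.

\begin{lemma}[Compression]\label{le:compression}
For every matrix $G$ and every block structure whose leaf clusters have at
most $k$ indices, there is an $\Htwo$-matrix $\widetilde G$ of rank $k$ with
\begin{equation*}
  \|G-\widetilde G\|_F^2
  \leq\sum_t\delta_k(G|_{\hat t\times\far(t)})^2
     +\sum_s\delta_k(G|_{\far(s)\times\hat s})^2.
\end{equation*}
\end{lemma}
\begin{proof}
We construct isometric bases with at most $k$ columns, starting at the
leaves.
Let $U_t:=I$ for a leaf, and otherwise let $U_t$ be the block-diagonal matrix
formed by the children's bases.
Let $V_t$ be the product of $U_t$ with the $k$ leading left singular vectors
of $U_t^*G|_{\hat t\times\far(t)}$, or $V_t:=U_t$ if $U_t$ has at most $k$
columns.
The projection $D_t:=U_tU_t^*-V_tV_t^*$ satisfies
$\|D_tG|_{\hat t\times\far(t)}\|_F\leq\delta_k(G|_{\hat t\times\far(t)})$.

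Extended by zero, the projections $D_{t'}$ for $t$ and its descendants have
orthogonal ranges and sum to $I-V_tV_t^*$.
Moreover, $\far(t')$ is the disjoint union of the sets $\hat s$ over the
admissible leaves $(t,s)$ in which $t$ is $t'$ or an ancestor of $t'$.
Summing over all admissible leaves therefore gives
\begin{equation*}
  \sum_{(t,s)}\|(I-V_tV_t^*)G|_{\hat t\times\hat s}\|_F^2
  =\sum_{t'}\|D_{t'}G|_{\hat t'\times\far(t')}\|_F^2.
\end{equation*}
We treat the columns in the same way and project every admissible leaf from
both sides.
The claim follows from
$\|A-PAQ\|_F^2\leq\|A-PA\|_F^2+\|A-AQ\|_F^2$ for orthogonal projections
$P$ and $Q$.
\end{proof}

\section{Galerkin coarsenings}

\subsection{Bit rate}

Let $G$ be the Galerkin matrix of an operator for a basis
$(\varphi_i)_{i\in\Idx}$.
We obtain a coarser basis by choosing a partition and forming one function
$\sum_{i\in a}u_{a,i}\varphi_i$ for each of its intervals $a$.
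Doing this for test and trial functions leads to the following notion, which
makes sense for every matrix.

\begin{definition}[Coarsening]
Let $\pR$ and $\pC$ be partitions.
A \emph{coarsening} of $G$ for $\pR$ and $\pC$ is a matrix
\begin{equation*}
  \bigl(u_a^*\,G|_{a\times e}\,v_e\bigr)_{a\in\pR,\,e\in\pC}
  \quad\text{ with }\quad
  u_a\in\bbbr^a,\ v_e\in\bbbr^e,\ \|u_a\|_2\leq1,\ \|v_e\|_2\leq1.
\end{equation*}
\end{definition}

A coarsening can be written as $U^*GV$, where the columns of $U$ and $V$ are
the zero extensions of the vectors $u_a$ and $v_e$.
Since their supports are disjoint, we have $\|U\|_2,\|V\|_2\leq1$.

\begin{definition}[Bit rate]
For $\epsilon>0$, the \emph{bit rate} $b_\epsilon(G)$ is the smallest
$b\geq1$ such that, for all partitions $\pR$ and $\pC$, the coarsenings of
$G$ for $\pR$ and $\pC$ can be covered by at most $2^{b(|\pR|+|\pC|)}$ closed
balls of radius $\epsilon$ in the spectral norm.
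\end{definition}

If any method represents every coarsening with error at most $\epsilon$ by a
string of $b(|\pR|+|\pC|)$ bits, where $b\geq1$, then $b_\epsilon(G)\leq b$.
The method may use unlimited time, and its decoder may even know $G$, $\pR$
and $\pC$.

\subsection{\texorpdfstring{$\mathcal{H}^2$}{H2}-matrices on arbitrary
  partitions}

In order to bound the bit rate of an $\Htwo$-matrix, we have to understand
it on partitions that have nothing to do with its cluster trees.
We measure how far a block row is from being semi-uniform, i.e., from having
one small row basis for all of its blocks.

\begin{definition}[Load]
Fix $k\in\bbbn$.
For an interval $a$ and a partition $\pC$, let $\load_G(a,\pC)$ be the
smallest $m\in\bbbn_0$ such that deleting the columns of at most $m$
intervals of $\pC$ from $G|_{a\times\Idx}$ leaves a matrix of rank at most
$km$.
We say that $G$ has \emph{load bound} $\gamma$ if
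\begin{equation*}
  \sum_{a\in\pR}\load_G(a,\pC)\leq\gamma(|\pR|+|\pC|)
  \qquad\text{ for all partitions }\pR,\pC,
\end{equation*}
and if the same holds for $G^*$.
\end{definition}

Individual loads of an $\Htwo$-matrix can be large.
Their sum, however, can be bounded independently of the depth of the trees.

\begin{lemma}[Arbitrary partitions]\label{le:load}
Every $G\in\Htwo(c,k)$ has load bound $24c$.
\end{lemma}
\begin{proof}
By symmetry it suffices to consider the rows.
Let $p:=|\pR|$ and $q:=|\pC|$.
We extend both trees to a common depth at which all clusters are singletons,
and declare all new blocks admissible.
The new clusters have at most $k$ indices, so (\ref{eq:farrank}) remains
valid.
In this proof, a cluster counts among its own ancestors and descendants.

\emph{Step 1: Pieces.}
For each of the $p-1$ pairs $i,i+1$ separated by $\pR$, we take the deepest
row cluster containing both indices.
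Let $\mathcal{Z}$ be the closure of this set under lowest common ancestors.
It has at most $2(p-1)$ elements, each with two children.
We \emph{mark} these children and the root, i.e., at most $4p$ clusters.
The \emph{owner} of a cluster is its deepest marked ancestor, and the owner
of an index is the owner of its leaf.
The \emph{piece} $P_t$ of a marked cluster $t$ is the set of indices it owns.

If $t$ has no descendant in $\mathcal{Z}$, then $P_t=\hat t$ lies in one
interval of $\pR$.
Otherwise $t$ has a unique topmost descendant $z\in\mathcal{Z}$.
The two children of $z$ are the topmost marked clusters strictly below $t$,
and we call them the \emph{successors} of $t$.
In this case $P_t=\hat t\setminus\hat z$ consists of at most two intervals.
Each of them lies in one interval of $\pR$, since all separated pairs
$i,i+1$ within $\hat t$ are contained in $\hat z$.
Thus every piece meets at most two intervals of $\pR$.

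In the same way we use $\pC$ to mark at most $4q$ column clusters.

\emph{Step 2: Links.}
We call marked clusters $t$ and $s$ \emph{linked} if there is an inadmissible
block $(t',s')$ such that $t$ owns $t'$ and $s$ owns $s'$.
If neither $t'$ nor $s'$ is marked, the parent block is inadmissible and has
the same owners.
Hence every link arises from an inadmissible block containing a marked
cluster, and there are at most $4c(p+q)$ links.
Let $\Lambda_t$ be the set of column clusters linked to $t$.

\emph{Step 3: Ranks.}
Let $J_t$ be the set of columns whose owner is not in $\Lambda_t$.
We claim that
\begin{equation}\label{eq:piece}
  \rank G|_{P_t\times J_t}\leq k(1+2|\Lambda_t|).
\end{equation}
The columns in $\far(t)$ contribute at most $k$.
Let $j\in J_t\setminus\far(t)$, and let $s'$ be the column cluster on the
level of $t$ that contains $j$.
Since $(t,s')$ is inadmissible, the owner of $s'$ is in $\Lambda_t$, while
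the owner of $j$ is not.
We follow the chain of successors from the former to the latter and let $s$
be its first member outside $\Lambda_t$.
It lies strictly below $s'$.

For $i\in P_t$, the row cluster $t'$ on the level of $s$ that contains $i$ is
owned by $t$.
Since $t$ and $s$ are not linked, $(t',s)$ is admissible.
This proves $P_t\subseteq\far(s)$, so $G|_{P_t\times\hat s}$ has rank at most
$k$.
As $s$ is a successor of a member of $\Lambda_t$, at most $2|\Lambda_t|$ such
clusters occur, and (\ref{eq:piece}) follows.

\emph{Step 4: Summation.}
For $a\in\pR$, we consider all $t$ with $P_t\cap a\neq\emptyset$ and delete
the intervals of $\pC$ that meet a piece $P_s$ with $s\in\Lambda_t$.
These are at most $2|\Lambda_t|$ intervals for each $t$, so (\ref{eq:piece})
implies
\begin{equation*}
  \load_G(a,\pC)\leq\sum_{t:\,P_t\cap a\neq\emptyset}(1+2|\Lambda_t|).
\end{equation*}
Each $t$ occurs for at most two intervals $a$, so the sum of the loads is at
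most $2(4p+8c(p+q))\leq24c(p+q)$.
\end{proof}

\begin{theorem}[Bit rate of $\Htwo$-matrices]\label{th:rate}
If $B\in\Htwo(c,k)$ and $\|G-B\|_2\leq\epsilon/2$, then
\begin{equation*}
  b_\epsilon(G)=\Oh\bigl(ck\log(2+n\|B\|_2/\epsilon)\bigr).
\end{equation*}
\end{theorem}
\begin{proof}
It suffices to encode the coarsenings of $B$ with error $\epsilon/2$, and we
may assume $B\neq0$.
For $a\in\pR$, we delete intervals as in the definition of the load and let
$V_a$ be an orthonormal basis of the range of the remaining block row.
We define $W_e$ for $e\in\pC$ correspondingly.
If the pair $(a,e)$ has been deleted from neither side, we have
\begin{equation*}
  u_a^*B|_{a\times e}v_e
  =(V_a^*u_a)^*\,(V_a^*B|_{a\times e}W_e)\,(W_e^*v_e),
\end{equation*}
and the middle factor does not depend on the weights.
The coarsening is therefore determined by the vectors $V_a^*u_a$ and
$W_e^*v_e$ and by its entries for the deleted pairs, which we divide by
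$\|B\|_2$.
By Lemma~\ref{le:load}, these are at most $96ck(|\pR|+|\pC|)$ numbers in
$[-1,1]$.
Rounding them towards zero to multiples of $\delta$ changes each entry of the
coarsening by at most $2\sqrt n\,\delta\|B\|_2$, so
$\delta:=\epsilon/(4n^{3/2}\|B\|_2)$ is sufficient.
\end{proof}

\section{Algebraic admissibility}

We now consider an arbitrary matrix $G$ and look for farfields without the
help of a geometry.
They have to be large, of low numerical rank, and nested.
Throughout this section we fix a threshold $\tau>0$ and a parameter
$\beta\geq1$.

\subsection{Leverage}

We exclude a set of columns from a farfield if it contributes directions
that the other columns do not provide.
A stable measure for this is given by ridge leverage scores \cite{EM15}.

\begin{definition}[Leverage and capacity]
Let $a\subseteq\Idx$, $e\subseteq F\subseteq\Idx$, and $A:=G|_{a\times F}$.
We define
\begin{align*}
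  \lambda(a,F,e)
  &:=\tr\bigl(G|_{a\times e}^*(\tau^2I+AA^*)^{-1}G|_{a\times e}\bigr),\\
  \capa(a,F)
  &:=\ln\det(I+\tau^{-2}AA^*)=\ln\det(I+\tau^{-2}A^*A).
\end{align*}
\end{definition}

\begin{lemma}[Monotonicity]\label{le:monotone}
The leverage $\lambda(a,F,e)$ is non-negative, additive in $e$,
non-increasing in $F$, and non-decreasing in $a$.
It satisfies
\begin{equation}\label{eq:drop}
  \lambda(a,F,e)\leq\capa(a,F)-\capa(a,F\setminus e).
\end{equation}
\end{lemma}
\begin{proof}
The first three properties follow from the definition, since $AA^*$ grows
with $F$ in the semidefinite order.
With $M:=I+\tau^{-2}A^*A$ we have $A^*(\tau^2I+AA^*)^{-1}A=I-M^{-1}$, and
therefore
\begin{equation*}
  \lambda(a,F,e)=\tr\bigl(I-(M^{-1})|_{e\times e}\bigr).
\end{equation*}
Since $M$ grows with $a$, so does the leverage.
By Jacobi's identity for complementary minors, the right-hand side of
(\ref{eq:drop}) equals $-\ln\det((M^{-1})|_{e\times e})$.
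Applying $1-x\leq-\ln x$ to the eigenvalues of this submatrix completes the
proof.
\end{proof}

For a partition $\pC$, we call a union $F$ of its intervals a
\emph{$\pC$-set} and write $\nu(F)$ for the number of its intervals outside
$F$.
A $\pC$-set is \emph{admissible for $a$} if
\begin{equation}\label{eq:admissible}
  \lambda(a,F,e)\leq\beta
  \qquad\text{ for all }e\in\pC\text{ with }e\subseteq F.
\end{equation}
The empty set is admissible, and by Lemma~\ref{le:monotone} unions of
admissible sets are admissible.
This justifies the following definition.

\begin{definition}[Algebraic farfield]
The largest $\pC$-set that is admissible for $a$ is denoted by $F(a,\pC)$.
With $F:=F(a,\pC)$ we define
\begin{equation*}
  \cost(a,\pC):=\beta\,\nu(F)+\lambda(a,F,F).
\end{equation*}
\end{definition}

\begin{figure}
  \begin{quotation}
    \begin{tabbing}
      \textbf{function} farfield($a$, $\pC$);\\
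      \textbf{begin}\\
      \quad\= $F\gets\Idx$;\\
      \> \textbf{while} there is $e\in\pC$ with $e\subseteq F$ and
         $\lambda(a,F,e)>\beta$ \textbf{do}\\
      \> \quad\= $F\gets F\setminus e$;\\
      \> \textbf{return} $F$\\
      \textbf{end}
    \end{tabbing}
  \end{quotation}
  \caption{Computing the algebraic farfield}
  \label{fi:farfield}
\end{figure}

The algorithm in Figure~\ref{fi:farfield} computes $F(a,\pC)$: it stops at an
admissible set, and by monotonicity in $F$ it never removes an interval
contained in $F(a,\pC)$.

\begin{lemma}[Properties of the farfield]\label{le:farfield}
Let $F:=F(a,\pC)$.
\begin{enumerate}
  \item If $a'\subseteq a$ and $\pC'$ refines $\pC$, then
    $F\subseteq F(a',\pC')$.
  \item If $\cost(a,\pC)\leq K$, then $\nu(F)\leq K/\beta$ and
    $\delta_k(G|_{a\times F})^2\leq2K\tau^2$ for all $k\geq2K$.
  \item For every $\pC$-set $F'$ we have
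    $\cost(a,\pC)\leq\beta\,\nu(F')+\capa(a,F')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $F$ is also a $\pC'$-set, and (\ref{eq:admissible}) is preserved if
$a$ and $e$ shrink.
This proves the first statement.

For the second, let $\sigma_i$ be the singular values of $G|_{a\times F}$.
We have $\sum_i\sigma_i^2/(\tau^2+\sigma_i^2)=\lambda(a,F,F)\leq K$.
Hence at most $2K$ of them exceed $\tau$, and the squares of the others sum
to at most $2K\tau^2$.

For the third, let $F'$ minimize the right-hand side.
Removing an interval from $F'$ cannot reduce the capacity by more than
$\beta$, so $F'$ is admissible by (\ref{eq:drop}), and $F'\subseteq F$.
Monotonicity and (\ref{eq:drop}) give
$\lambda(a,F,F')\leq\lambda(a,F',F')\leq\capa(a,F')$.
Each of the $\nu(F')-\nu(F)$ intervals in $F\setminus F'$ has leverage at
most $\beta$ in $F$, and we conclude
$\lambda(a,F,F)\leq\capa(a,F')+\beta(\nu(F')-\nu(F))$.
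\end{proof}

\subsection{Cost and bit rate}

The central step is to show that block rows of high cost produce many
distinguishable coarsenings.
The difficulty is that a single weight vector $v_e$ has to serve all block
rows at once.
We therefore choose these vectors at random and let every block row inspect
them in its own order.

For exact ranks, Rado's theorem on independent transversals \cite{RA42} could
be used here.
We need a quantitative substitute and obtain it from a determinant
potential, a device familiar from online row sampling \cite{CMP16}.

\begin{lemma}[Average cost]\label{le:cost}
Let $\epsilon>0$, $\beta:=1$ and $\tau:=10\sqrt n\,\epsilon$.
For all partitions $\pR$ and $\pC$ we have
\begin{equation*}
  \sum_{a\in\pR}\cost(a,\pC)\leq38\,b_\epsilon(G)\,(|\pR|+|\pC|).
\end{equation*}
\end{lemma}
\begin{proof}
Let the vectors $v_e$, $e\in\pC$, have independent entries $\pm|e|^{-1/2}$
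with equal probabilities.
For $a\in\pR$, let $Y_a$ be the matrix with the columns
$y_{ae}:=G|_{a\times e}v_e$, and let
\begin{equation*}
  h_a:=\sum_i\ln\max\{1,\sigma_i(Y_a)/\epsilon\}.
\end{equation*}

\emph{Step 1: Volumes.}
Fix the vectors $v_e$.
Row $a$ of a coarsening is $u_a^*Y_a$, and the vectors $u_a$ can be chosen
independently of each other.
We project row $a$ onto those right singular vectors of $Y_a$ whose singular
values exceed $\epsilon$.
The coarsenings are mapped onto a Cartesian product of ellipsoids with these
singular values as semi-axes.
A spectral-norm ball of radius $\epsilon$ is mapped into a product of
Euclidean balls of radius $\epsilon$.
Comparing volumes shows that at least $\exp(\sum_ah_a)$ balls are needed, so
\begin{equation}\label{eq:volume}
  \sum_{a\in\pR}h_a\leq\ln(2)\,b_\epsilon(G)(|\pR|+|\pC|)
\end{equation}
holds for every choice of signs.

\emph{Step 2: Selecting intervals.}
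Fix $a\in\pR$.
We construct a set $S\subseteq\pC$, starting with $S=\emptyset$, and write
\begin{equation*}
  F:=\Idx\setminus\bigcup_{e\in S}e,\qquad
  M:=I+\frac{1}{25\epsilon^2}\sum_{e\in S}y_{ae}y_{ae}^*,\qquad
  \Phi:=\ln\det M.
\end{equation*}
We stop as soon as
\begin{equation}\label{eq:stop}
  \tr(G|_{a\times F}^*M^{-1}G|_{a\times F})\leq\tau^2,
\end{equation}
which happens after at most $|\pC|$ steps.
If (\ref{eq:stop}) fails, there is an $e\in\pC\setminus S$ with
$\tr(G|_{a\times e}^*M^{-1}G|_{a\times e})>\tau^2|e|/n$, and we add the first
such interval to $S$.
This multiplies $\det M$ by $1+X$, where
\begin{equation*}
  X:=\frac{1}{25\epsilon^2}\,y_{ae}^*M^{-1}y_{ae}\geq0.
\end{equation*}

The choice of $e$ and the matrix $M$ depend only on the vectors belonging to
previously selected intervals.
Conditioned on these, $v_e$ still has its original distribution, and
$\bbbe X>\tau^2/(25n\epsilon^2)=4$.
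For a vector $\xi$ of independent signs and a positive semidefinite matrix
$Q$, we have
$\bbbe(\xi^*Q\xi)^2\leq(\tr Q)^2+2\|Q\|_F^2\leq3(\tr Q)^2$.
The Paley--Zygmund inequality therefore yields $X\geq\frac12\bbbe X>2$ with
conditional probability at least $1/12$.
Since $\ln3>1$, every step increases $\Phi$ by at least $1/12$ in conditional
expectation.
Summing over the steps, we find for the final values
\begin{equation}\label{eq:steps}
  \bbbe|S|\leq12\,\bbbe\Phi.
\end{equation}

\emph{Step 3: Bounding the potential.}
The selected vectors form a submatrix of $Y_a$ with $|S|$ columns, whose
singular values are bounded by the corresponding ones of $Y_a$.
Due to $\ln(1+x^2/25)\leq2\ln\max\{1,x\}+1/25$, we have
$\Phi\leq2h_a+|S|/25$.
Together with (\ref{eq:steps}), this gives $\bbbe\Phi\leq4\,\bbbe h_a$ and
$\bbbe|S|\leq48\,\bbbe h_a$.

At the end of the process, $M\succeq I$ and (\ref{eq:stop}) imply
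\begin{equation*}
  \capa(a,F)
  \leq\ln\det\bigl(M+\tau^{-2}G|_{a\times F}G|_{a\times F}^*\bigr)
  \leq\Phi+1.
\end{equation*}
Lemma~\ref{le:farfield} yields $\cost(a,\pC)\leq|S|+\Phi+1$.
The left-hand side does not depend on the signs, so
$\cost(a,\pC)\leq52\,\bbbe h_a+1$.
We sum over $a$ and use (\ref{eq:volume}), $b_\epsilon(G)\geq1$ and
$52\ln(2)+1<38$.
\end{proof}

\section{Adaptive cluster trees}

Lemma~\ref{le:cost} controls one pair of partitions at a time, and only on
average.
We now turn this into a hierarchy in which every cluster has low cost.

\subsection{Merging}\label{se:merging}

We build both trees from the leaves upwards, merging neighbours as in
\cite[Theorem~11]{TW5}.
Assume that the current row and column partitions $\pR$ and $\pC$ both have
$p\geq2$ intervals, and let $h:=\lfloor p/2\rfloor$.
The unions of the first and second, the third and fourth interval of $\pR$,
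and so on, are called \emph{candidates}.
The $h$ candidates and the possibly remaining last interval form a partition
$\pR'$ with
\begin{equation}\label{eq:candidates}
  |\pR'|+|\pC|\leq5h.
\end{equation}
A \emph{merging step} selects $\lceil h/4\rceil$ candidates as new clusters
and keeps all other intervals of $\pR$ unchanged.
At the same time it does the same for the columns, using $G^*$ and the old
partition $\pR$.
Both new partitions have the same number of intervals, which lies between
$p/2$ and $11p/12$.
After $\Oh(\log n)$ steps we reach the roots.

\begin{lemma}[Construction]\label{le:construction}
Let $\tau>0$ and $D\geq\beta\geq1$, and assume that both $G$ and $G^*$ satisfy
\begin{equation*}
  \sum_{a\in\pR}\cost(a,\pC)\leq D(|\pR|+|\pC|)
  \qquad\text{ for all partitions }\pR,\pC.
\end{equation*}
Then there is an $\Htwo$-matrix $\widetilde G$ with depth $\Oh(\log n)$, rank
$\Oh(D)$ and $\Oh(nD^2/\beta)$ coefficients such that
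$\|G-\widetilde G\|_F\leq10\sqrt n\,\tau$.
It can be computed from $G$, $\tau$ and $\beta$ in $\Oh(n^3\log n)$
operations.
\end{lemma}
\begin{proof}
We start with singletons $a$ and set $F_a:=\Idx$.
This is their algebraic farfield, and their cost is less than one, since the
total leverage of a single row is less than one.

In a merging step, we call a candidate \emph{short} if it has at most $2n/h$
indices.
We select the $\lceil h/4\rceil$ short candidates $a$ with the smallest
values of $\cost(a,\pC)$ and set $F_a:=F(a,\pC)$.
This set is not changed in later steps.
For a cluster $t$ we write $F_t$ for the set assigned to its label in its own
tree.

Fewer than $h/2$ candidates fail to be short, and by (\ref{eq:candidates})
fewer than $h/4$ have a cost above $20D$.
Hence the selection is possible, and the maximum $K$ of $\beta$ and the costs
of all selected candidates satisfies $K\leq20D$.
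Since $h\geq p/3$, every cluster on a level with $p$ clusters has at most
$6n/p$ indices.

If $n\leq K$, we store $G$ as a single inadmissible leaf.
Otherwise we keep the levels from the root down to the first one with at
least $n/K$ clusters.
This level has at most $2n/K$ clusters with at most $6K$ indices each, and by
the geometric sum each tree has at most $24n/K$ clusters.

We declare a block $(t,s)$ admissible if
\begin{equation*}
  \hat s\subseteq F_t\quad\text{ and }\quad\hat t\subseteq F_s.
\end{equation*}
By the first part of Lemma~\ref{le:farfield}, the set $F_t$ is contained in
the sets of the children of $t$, so this is a block structure.
We have $\far(t)\subseteq F_t$ and $\far(s)\subseteq F_s$.
Lemma~\ref{le:compression} with $k:=\lceil6K\rceil$ and the second part of
Lemma~\ref{le:farfield} give
\begin{equation}\label{eq:total}
  \|G-\widetilde G\|_F^2\leq\frac{48n}{K}\,2K\tau^2=96n\tau^2.
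\end{equation}

The complement of $F_t$ consists of at most $K/\beta$ intervals of a
partition that refines the level of $t$ in the other tree, so it meets at
most $K/\beta$ clusters on this level.
There are consequently at most $48n/\beta$ inadmissible blocks and
$\Oh(n/\beta)$ leaf blocks, each requiring $\Oh(K^2)$ coefficients.
The bases require $\Oh(nK)$ coefficients.

For a short candidate, all leverages in Figure~\ref{fi:farfield} can be
evaluated in $\Oh(|a|^2n)=\Oh(n^3/p^2)$ operations.
This is done at most $p+1$ times for at most $p$ candidates, so a merging
step takes $\Oh(n^3)$ operations.
The same bound holds for each level of the compression.
\end{proof}

\begin{remark}[Choice of $\beta$]
Assume $\|G-B\|_F\leq\tau$ for some $B\in\Htwo(c,k)$ with unknown trees, and
let $\beta:=k\ln(3+\|G\|_2^2/\tau^2)$.
If $m=\load_B(a,\pC)$, the columns $F'$ remaining in the definition of the
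load satisfy $\delta_{km}(G|_{a\times F'})\leq\tau$, hence
$\capa(a,F')\leq\beta m+1$ and $\cost(a,\pC)\leq2\beta m+1$.
By Lemma~\ref{le:load} we can take $D=49c\beta$.
The condition (\ref{eq:admissible}) thus leads to an error of at most
$10\sqrt n\,\tau$ with $\Oh(c^2nk\log(3+\|G\|_2/\tau))$ coefficients.
\end{remark}

\subsection{Bounded sparsity}

In Lemma~\ref{le:construction}, the number of blocks per cluster is only
controlled on average.
This suffices for storage and matrix-vector multiplication, but the analysis
of most other algorithms assumes bounded sparsity.
We can ensure it by also accepting blocks that are compressible from one side
only, at the price of a higher rank.
For later use we do not assume nested farfields.

\begin{lemma}[One-sided approximations]\label{le:onesided}
Let $m,k_0\in\bbbn$, and let a row and a column cluster tree of depth $L$
with leaves of at most $k_0$ indices be given.
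Assume that for every label $a$ of the row tree we have a set
$Z_a\subseteq\Idx$ and a matrix $A_a\in\bbbr^{a\times(\Idx\setminus Z_a)}$
such that
\begin{itemize}
  \item $Z_a$ is a union of at most $m$ intervals, each contained in a single
    column cluster on every level on which $a$ appears, and
  \item $A_a$ has rank at most $k_0$ on every interval of columns contained
    in $\Idx\setminus Z_a$.
\end{itemize}
Assume the same for the column tree and $G^*$.
Let $E$ be the sum of the errors
$\|G|_{a\times(\Idx\setminus Z_a)}-A_a\|_F^2$ and their column counterparts,
counting every label once per tree.
Then there is a $\widetilde G\in\Htwo(m,(2m+1)k_0)$ on these trees with
$\|G-\widetilde G\|_F^2\leq4(L+1)E$.
\end{lemma}
\begin{proof}
We write $Z_t$ and $A_t$ for the data belonging to the label of $t$.
We declare $(t,s)$ admissible if $\hat s\cap Z_t=\emptyset$, or
$\hat t\cap Z_s=\emptyset$, or its parent is admissible.
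This block structure has sparsity $m$.

Every admissible leaf satisfies one of the first two conditions, so we can
replace it by a submatrix of $A_t$ or $A_s^*$ of rank at most $k_0$.
Since the leaves are disjoint, the resulting matrix $H$ satisfies
$\|G-H\|_F^2\leq E$.

Now consider the admissible blocks $(t,s)$ of a row cluster $t$.
We approximate those with $\hat s\cap Z_t=\emptyset$ jointly by $A_t$, which
has rank at most $(m+1)k_0$.
There are at most $m$ others.
Each lies within one admissible leaf, and we approximate it by $H$.
With $k:=(2m+1)k_0$ this proves
\begin{equation*}
  \delta_k(G|_{\hat t\times\far(t)})^2
  \leq\|G|_{\hat t\times(\Idx\setminus Z_t)}-A_t\|_F^2
     +\|(G-H)|_{\hat t\times\Idx}\|_F^2.
\end{equation*}
The sum over one level is at most $2E$.
The same holds for the columns, and Lemma~\ref{le:compression} completes the
proof.
\end{proof}

\subsection{Universality}

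We can now prove the main result.

\begin{theorem}[Universality]\label{th:universal}
Let $G\in\bbbr^{n\times n}$, $\epsilon>0$ and $b:=b_\epsilon(G)$.
\begin{enumerate}
  \item There is an $\Htwo$-matrix $\widetilde G$ with depth $\Oh(\log n)$,
    rank $\Oh(b)$ and $\Oh(nb^2)$ coefficients such that
    \begin{equation*}
      \|G-\widetilde G\|_F\leq100n\epsilon.
    \end{equation*}
    It can be computed from $G$ and $\epsilon$ in $\Oh(n^3\log n)$ operations
    and applied to a vector in $\Oh(nb^2)$ operations.
  \item There is an $\Htwo$-matrix with depth $\Oh(\log n)$, sparsity
    $\Oh(b)$ and rank $\Oh(b^2)$ whose Frobenius distance from $G$ is
    $\Oh(n\sqrt{\log n}\,\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $b_\epsilon(G^*)=b$, Lemma~\ref{le:cost} allows us to apply
Lemma~\ref{le:construction} with $\beta=1$, $\tau=10\sqrt n\,\epsilon$ and
$D=38b$.
This proves the first part.

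For the second we use the trees and the number $K\leq760b$ from that
construction, the case $n\leq K$ being trivial.
We apply Lemma~\ref{le:onesided} with $m:=\lceil K\rceil$,
$k_0:=\lceil6K\rceil$, $Z_a:=\Idx\setminus F_a$, and best approximations
$A_a$ of rank $k_0$.
As in (\ref{eq:total}), we have $E\leq96n\tau^2$.
\end{proof}

For accuracies of the size of typical discretization errors, the factor $n$
only changes an exponent, and we obtain an equivalence.

\begin{corollary}[Characterization]
For a sequence of matrices $G_n\in\bbbr^{n\times n}$ with $\|G_n\|_2\leq1$,
the following statements are equivalent.
\begin{enumerate}
  \item For every $\alpha>0$, the bit rate $b_{n^{-\alpha}}(G_n)$ is bounded
    by a polynomial in $\log n$.
  \item For every $\alpha>0$, there are $B_n\in\Htwo(c_n,k_n)$ with
    $\|G_n-B_n\|_2\leq n^{-\alpha}$, where $c_n$ and $k_n$ are bounded by a
    polynomial in $\log n$.
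\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second by the second part of
Theorem~\ref{th:universal} with $\epsilon=n^{-\alpha-2}$, where finitely many
small $n$ are handled by $B_n:=G_n$.
Conversely, we use the second statement with $\alpha+1$ and apply
Theorem~\ref{th:rate}.
\end{proof}

\section{Approximation and multiplication without prescribed trees}

\subsection{Quasi-best approximation}

If we compete with $\Htwo$-matrices instead of arbitrary encodings, the loss
of accuracy can be reduced to a logarithmic factor.
The following result applies to all matrices with a given load bound.
By Lemma~\ref{le:load}, the choice $\gamma=24c$ covers the entire set
$\Htwo(c,k)$, whatever the trees and block structures are.

\begin{theorem}[Quasi-best approximation]\label{th:best}
Given $G\in\bbbr^{n\times n}$ and $\gamma,k\in\bbbn$, we can compute in
polynomial time an $\Htwo$-matrix $\widetilde G$ with depth $\Oh(\log n)$,
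sparsity $10\gamma$, rank $\Oh(\gamma^2k)$ and $\Oh(\gamma^4nk)$ coefficients
such that
\begin{equation*}
  \|G-\widetilde G\|_F\leq C\log(n)\,\|G-B\|_F
\end{equation*}
holds for every matrix $B$ with load bound $\gamma$ for the rank $k$.
Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $m:=10\gamma$ and $k_0:=km$.
We may assume $n>k_0$, since otherwise we can store $G$ itself.
We start the merging procedure of Section~\ref{se:merging} with
$\lceil n/k_0\rceil$ intervals of length at most $k_0$, for which we use
$Z_a:=\emptyset$ and $A_a:=G|_{a\times\Idx}$.

For a candidate $a$, we define the \emph{defect} as the minimum of
\begin{equation*}
  \sum_J\delta_{k_0}(G|_{a\times J})^2
\end{equation*}
over all unions $Z$ of at most $m$ intervals of $\pC$, where $J$ runs through
the maximal intervals in $\Idx\setminus Z$.
Only $\Oh(|\pC|^2)$ intervals $J$ can occur, so the minimum can be found in
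polynomial time by dynamic programming over the number of deleted intervals
and the position of the last one.
We select the candidates with the smallest defects.
For each of them we let $Z_a$ be a minimizer and assemble $A_a$ from the
corresponding best approximations.

Let $B$ have load bound $\gamma$.
By (\ref{eq:candidates}), more than $h/2$ candidates satisfy
$\load_B(a,\pC)\leq m$, and each of these has a defect of at most
$\|(G-B)|_{a\times\Idx}\|_F^2$.
The candidates are disjoint, so the $\lceil h/4\rceil$ smallest defects sum
to at most $\|G-B\|_F^2$.
The same holds for the columns.

After $L=\Oh(\log n)$ steps we can apply Lemma~\ref{le:onesided} with
$E\leq2L\|G-B\|_F^2$, which yields the bounds for sparsity, rank and error.
There are $\Oh(n/k_0)$ clusters, each with $\Oh(m)$ leaf blocks of
$\Oh(m^2k_0^2)$ coefficients, for a total of $\Oh(m^4nk)$.
\end{proof}

\subsection{Products}

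The exact product constructed in \cite{BO24} relies on the column tree of the
first factor being the row tree of the second.
Since the load bound does not refer to trees, a common numbering is enough.

\begin{theorem}[Unrelated trees]
Let $X,Y\in\Htwo(c,k)$, with no relation between their four cluster trees or
their block structures other than that all clusters are intervals.
Then $X+Y$ is an $\Htwo$-matrix of sparsity $\Oh(c)$ and rank $\Oh(c^2k)$,
and $XY$ is an $\Htwo$-matrix of sparsity $\Oh(c^2)$ and rank $\Oh(c^4k)$.
For fixed $c$, both require $\Oh(nk)$ coefficients.
\end{theorem}
\begin{proof}
Theorem~\ref{th:best} with $B=G$ gives an exact representation, so it
suffices to prove the load bounds $\Oh(c)$ and $\Oh(c^2)$.
For the sum, this follows from $\load_{X+Y}\leq\load_X+\load_Y$ and
Lemma~\ref{le:load}.

For the product, let $\pR$ and $\pC$ be given.
Among all partitions $\pM$ with $\load_Y(e,\pC)\leq96c$ for all $e\in\pM$, we
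choose one with the fewest intervals.
Such partitions exist, since singletons have load at most one.
By minimality, the union of any two neighbours has load above $96c$.
We form $h:=\lfloor|\pM|/2\rfloor$ disjoint unions of this kind and obtain
$96ch\leq24c(h+1+|\pC|)$ from Lemma~\ref{le:load}.
This implies $|\pM|\leq2h+1\leq3|\pC|$.

Let $a\in\pR$ and $m:=\load_X(a,\pM)$, with deleted intervals $S\subseteq\pM$
and remaining columns $F$.
In
\begin{equation*}
  (XY)|_{a\times\Idx}
  =X|_{a\times F}Y|_{F\times\Idx}
   +\sum_{e\in S}X|_{a\times e}Y|_{e\times\Idx},
\end{equation*}
the first term has rank at most $km$.
Each of the at most $m$ other terms has rank at most $96ck$ after deleting at
most $96c$ intervals of $\pC$.
Hence $\load_{XY}(a,\pC)\leq97cm$, and Lemma~\ref{le:load} gives
\begin{equation*}
  \sum_{a\in\pR}\load_{XY}(a,\pC)
  \leq97c\cdot24c\,(|\pR|+3|\pC|)\leq7000c^2(|\pR|+|\pC|).
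\end{equation*}
The same argument applies to $(XY)^*=Y^*X^*$.
\end{proof}

\section{Lower bounds}

Theorem~\ref{th:universal} squares the bit rate and multiplies the error by
$n$.
We now show that losses of this kind are not caused by the $\Htwo$-format.
The lower bounds are stated for arbitrary encodings by bit strings.
Up to a logarithmic factor, they therefore also bound the size of every
representation whose coefficients and indices can be stored with
$\Oh(\log n)$ bits each.

\begin{theorem}[Storage]
Let $n>100$, let $w$ divide $n$, and let $\epsilon:=n^{-3}$.
All block-diagonal matrices $G$ whose diagonal blocks have size $w$ and
entries $\pm1/w$ satisfy $b_\epsilon(G)=\Oh(\sqrt w\log n)$.
Every encoding that determines each of them with a Frobenius error of at most
$100n\epsilon$ uses at least $nw=\Omega(n\,b_\epsilon(G)^2/\log^2n)$ bits for
one of them.
\end{theorem}
\begin{proof}
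There are $2^{nw}$ such matrices, and their mutual distances are at least
$2/w>200n\epsilon$.
They need distinct code words, one of which has at least $nw$ bits.

To bound the bit rate, we note $\|G\|_2\leq1$ and split a coarsening into the
contributions of the diagonal blocks.
Let the $j$-th block meet $p_j$ intervals of $\pR$ and $q_j$ intervals of
$\pC$, so that $\sum_j(p_j+q_j-2)\leq|\pR|+|\pC|$.

Blocks with $p_j=q_j=1$ only contribute to entries $(a,e)$ with
$a\cap e\neq\emptyset$.
There are fewer than $|\pR|+|\pC|$ such entries, and we store the total
contribution of these blocks to each of them.
For every other block, we store either its $p_jq_j$ contributions or the $2w$
weights of its rows and columns.
Due to
\begin{equation*}
  \min\{p_jq_j,2w\}\leq\sqrt{2wp_jq_j}\leq\sqrt w\,(p_j+q_j)
  \leq3\sqrt w\,(p_j+q_j-2),
\end{equation*}
we need $\Oh(\sqrt w\,(|\pR|+|\pC|))$ numbers in $[-1,1]$ altogether, and
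$\Oh(\log n)$ bits for each of them guarantee the accuracy $\epsilon$.
\end{proof}

\begin{theorem}[Accuracy]
Let $0<\theta<1/4$ and $\epsilon:=n^{-\theta}$.
At least half of the $n\times n$ matrices with entries $\pm n^{-1/2}$ satisfy
$b_\epsilon(G)=\Oh(n^{2\theta}\log^2n)$.
Every encoding that determines each of these with a Frobenius error of at
most $n^{1/2+\theta}\epsilon/4$ uses $\Omega(n^2)$ bits for one of them.
\end{theorem}
\begin{proof}
Let $G$ have independent random signs.
For $j\leq\min\{p,q\}$, the sum of the $j$ largest singular values of a
$p\times q$ coarsening $U^*GV$ is the maximum of the Frobenius inner product
$\langle G,UPQ^*V^*\rangle$ over all isometric matrices
$P\in\bbbr^{p\times j}$ and $Q\in\bbbr^{q\times j}$.

The matrices $T=UPQ^*V^*$ satisfy $\|T\|_F^2\leq j$.
They are described by one of at most $4^n$ pairs of partitions and by
$2n+j(p+q)$ numbers in $[-1,1]$, on which they depend with a Lipschitz
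constant polynomial in $n$.
Their set therefore contains an $n^{-1/2}$-net in the Frobenius norm with
$\exp(\Oh((n+j(p+q))\log n))$ elements.
Since $\|G\|_F=\sqrt n$, passing to the net changes $\langle G,T\rangle$ by
at most one.
By Hoeffding's inequality, $\langle G,T\rangle>x$ has probability at most
$\exp(-nx^2/(2j))$.
A union bound over the nets and over $j,p,q$ shows that, with probability at
least $1/2$, all coarsenings satisfy
\begin{equation*}
  \sigma_j(U^*GV)^2\leq C\ln(n)\Bigl(\frac1j+\frac{p+q}{n}\Bigr)
  \qquad\text{ for all }j
\end{equation*}
with an absolute constant $C$.

Assume this, and let $j:=\lceil8C\epsilon^{-2}\ln n\rceil$.
If $p+q\leq n/j$, every coarsening is within $\epsilon/2$ of a matrix of rank
less than $j$ and norm at most $\sqrt n$, whose factors can be stored with
sufficient accuracy in $\Oh(j(p+q)\log n)$ bits.
If $p+q>n/j$, we store the $2n$ weights, which again takes
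$\Oh(j(p+q)\log n)$ bits.
This proves the bound for the bit rate.

An approximation with Frobenius error at most
$n^{1/2+\theta}\epsilon/4=\sqrt n/4$ has the correct sign in all but $n^2/16$
entries.
By the entropy bound for binomial sums, one code word can serve at most
$2^{0.34n^2}$ matrices, so at least $2^{0.66n^2-1}$ code words are needed.
\end{proof}

For these matrices, $nb_\epsilon(G)^2$ is smaller than $n^2$ by a power of
$n$.
A storage bound of $nb^2$ times a polylogarithmic number of bits is therefore
incompatible with an error bound $\Oh(n^\alpha\epsilon)$ for any
$\alpha<3/4$.

In summary, for a fixed numbering and polynomial accuracies, a matrix of
bounded norm has coarsenings of almost linear information content precisely
if it can be approximated by $\Htwo$-matrices of polylogarithmic rank and
sparsity.
Cluster trees, admissible blocks and nested bases need not be assumed: they
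follow from the information bound and can be computed from the matrix
entries.

Our results do not address the search for a good numbering, and the error
bounds are global rather than block-relative.
It also remains open whether the construction can be carried out in almost
linear time, and which exponent between $3/4$ and $1$ is optimal in the error
bound of Theorem~\ref{th:universal}.

\begin{thebibliography}{99}

\bibitem{AM25}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco, and
D.~Persson.
Quasi-optimal hierarchically semi-separable matrix approximation.
Preprint, 2025.

\bibitem{BCR91}
G.~Beylkin, R.~Coifman, and V.~Rokhlin.
Fast wavelet transforms and numerical algorithms I.
\emph{Comm. Pure Appl. Math.}, 44:141--183, 1991.

\bibitem{TW4}
\'E.~Bonnet, U.~Giocanti, P.~Ossona de Mendez, P.~Simon, S.~Thomass\'e, and
S.~Toru\'nczyk.
Twin-width IV: ordered graphs and matrices.
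arXiv:2102.03117, 2021.

\bibitem{TW5}
\'E.~Bonnet, U.~Giocanti, P.~Ossona de Mendez, and S.~Thomass\'e.
Twin-width V: linear minors, modular counting, and matrix multiplication.
arXiv:2209.12023, 2022.

\bibitem{TW1}
\'E.~Bonnet, E.~J. Kim, S.~Thomass\'e, and R.~Watrigant.
Twin-width I: tractable FO model checking.
\emph{J. ACM}, 69(1), 2022.

\bibitem{BO10}
S.~B\"orm.
\emph{Efficient Numerical Methods for Non-local Operators:
$\mathcal{H}^2$-Matrix Compression, Algorithms and Analysis}.
EMS Tracts in Mathematics 14, 2010.

\bibitem{BO23}
S.~B\"orm.
Adaptive fast multiplication of $\mathcal{H}^2$-matrices.
arXiv:2309.09061, 2023.

\bibitem{BO24}
S.~B\"orm.
Adaptive multiplication of $\mathcal{H}^2$-matrices with block-relative error
control.
arXiv:2403.01566, 2024.

\bibitem{BOHA02}
S.~B\"orm and W.~Hackbusch.
Data-sparse approximation by adaptive $\mathcal{H}^2$-matrices.
\emph{Computing}, 69:1--35, 2002.

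\bibitem{CMP16}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
In \emph{APPROX/RANDOM}, 2016.

\bibitem{EM15}
A.~El Alaoui and M.~W. Mahoney.
Fast randomized kernel ridge regression with statistical guarantees.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{GKL08}
L.~Grasedyck, R.~Kriemann, and S.~Le Borne.
Parallel black box $\mathcal{H}$-LU preconditioning for elliptic boundary
value problems.
\emph{Comput. Vis. Sci.}, 11:273--291, 2008.

\bibitem{GRRO87}
L.~Greengard and V.~Rokhlin.
A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{HA99}
W.~Hackbusch.
A sparse matrix arithmetic based on $\mathcal{H}$-matrices. Part I.
\emph{Computing}, 62:89--108, 1999.

\bibitem{HAKHSA00}
W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter.
On $\mathcal{H}^2$-matrices.
In \emph{Lectures on Applied Mathematics}, pages 9--29. Springer, 2000.

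\bibitem{HANO89}
W.~Hackbusch and Z.~P. Nowak.
On the fast matrix multiplication in the boundary element method by panel
clustering.
\emph{Numer. Math.}, 54:463--491, 1989.

\bibitem{MT04}
A.~Marcus and G.~Tardos.
Excluded permutation matrices and the Stanley--Wilf conjecture.
\emph{J. Combin. Theory Ser. A}, 107:153--160, 2004.

\bibitem{RA42}
R.~Rado.
A theorem on independence relations.
\emph{Quart. J. Math.}, 13:83--89, 1942.

\bibitem{YE26}
A.~Yesypenko.
Quasi-optimal randomized recovery of $\mathcal{H}^2$ matrices.
arXiv:2610.04574, 2026.

\bibitem{YLRB17}
C.~D. Yu, J.~Levitt, S.~Reiz, and G.~Biros.
Geometry-oblivious FMM for compressing dense SPD matrices.
In \emph{Proceedings of SC17}, 2017.

\end{thebibliography}

\end{document}
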